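# A Short Proof of Corruption-Robustness for Truthful Multi-Armed Bandit Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the pay-per-click mechanism of Abernethy, Kumar, Lykouris and Xu, which guards against click fraud by keeping several layers of estimates and resetting those that disagree. We show that, with high probability, no reset ever happens, because all layers estimate the same corrupted click rate. This gives a short proof of their welfare theorem, for their mechanism and with their constants, and shows that its gap-dependent term can be deleted. If the layers are dropped as well, a variance computation suffices.

## 1. Introduction

A platform that sells an ad slot per click must learn click-through rates while it runs the auction. It can be gamed in two ways: advertisers can misreport their values, and bots can falsify clicks. Abernethy et al. (2020) address both with a truthful mechanism called MuLES.

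Consider $K$ advertisers with click-through rates $\rho_j$ and values $\mu_j$, competing over $T$ rounds of which an unknown number $C$ are corrupted. The main theorem of Abernethy et al. (their Theorem 3) bounds the expected welfare regret of MuLES by

$$
KT^{2/3}\log T+16\min\Big\{\frac{8\hat C\log T}{\Delta},\sqrt{2\hat CT\log T}\Big\}+14\hat C\log^2T+\frac{8K\log T}{3}. \tag{1}
$$

Here $\hat C=\max\{T^{1/3},C\}$ and $\Delta=\min_{j>1}\frac{\rho_1\mu_1-\rho_j\mu_j}{\mu_1+\mu_j}$, where advertiser 1 is the best.

Their proof selects a layer that samples rarely enough to miss almost all of the corruption, and argues that this layer corrects the less robust ones. Our starting point is the following question:

*Does any layer ever need to be corrected?*

**Our results.** With high probability the answer is no, however many rounds are corrupted (Lemma 2). It follows that the expected welfare regret of MuLES is at most

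$$KT^{2/3}\log T+128\,\hat C\log T$$

(Theorem 3). This implies (1), even with its second and fourth terms deleted. One more line improves the revenue guarantee of Abernethy et al. from $\widetilde O(KT^{2/3}+\sqrt{\hat CT})$ to $\widetilde O(KT^{2/3}+C)$ (Theorem 4).

If one only asks for *some* truthful mechanism satisfying (1), the argument shrinks further and needs no tail bound at all (Theorem 5).

**Our techniques.** We compare each estimate with the running average of the *corrupted* clicks, rather than with the true click-through rate. The adversary acts before the mechanism chooses a layer, so every layer holds a fair sample of the same corrupted sequence. All confidence intervals of an arm therefore share a point. Corruption enters only afterwards, through the fact that changing $C$ of $t$ bits moves their average by at most $C/t$.

This removes four parts of the original proof:

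- the choice of a dominant layer depending on $C$;
- the tail bound on the number of corrupted samples;
- the separate arguments for the layers above and below the dominant one;
- the analysis of the gap $\Delta$.

One exponential supermartingale controls both the estimates and the sample sizes. The only external result we use is Ville's inequality.

**Related work.** The corruption model and the layering technique are due to Lykouris et al. (2018). Combining free exploration with a weighted second-price auction goes back to Devanur & Kakade (2009) and Babaioff et al. (2014), and our truthfulness proof is the usual one for such mechanisms. Hu & Simchi-Levi (2026) obtain $\widetilde O(\sqrt{KT})$ regret for adversarial clicks, when bids are fixed in advance and truthfulness holds only in expectation over the mechanism's coins.

The closest work, and the simplest earlier route we know to a guarantee like (1), is that of Xu et al. (2023). They prove welfare regret $\widetilde O(K^{1/3}T^{2/3}+C)$ for a different, layer-free $\epsilon$-greedy mechanism. The insight that exploring at a constant rate makes the cost of corruption additive is theirs, and their dependence on $K$ is better than ours. Section 4 uses a special case of their contextual mechanism and replaces high-probability estimates by a variance computation.

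Several of our tools come from elsewhere. Estimating the realized reward sequence is standard in adversarial bandits (Auer et al., 2002). Gupta et al. (2019) normalize by expected sample sizes and bound the bias by the corruption per round. Ben-Eliezer & Yogev (2020) show that Bernoulli samples of an adaptive stream remain representative. Applying Ville's inequality over a grid of exponents is also standard (see Howard et al., 2021). The observation that MuLES does not reset appears to be new.

## 2. Model

**Pay-per-click auctions.** There are $K\ge2$ agents and $T\ge2$ rounds. Agent $j$ has click-through rate $\rho_j$ and mean value per click $\mu_j\in[0,1]$, with $\rho_1\mu_1\ge\dots\ge\rho_K\mu_K$. In round $t$ the agents submit nonnegative bids. The principal displays an agent $a^t$ and sets a price $p^t$, which is paid if the ad is clicked.

**Corrupted clicks.** The clean click vectors $x^t\in\{0,1\}^K$ are independent across rounds, with $\mathbb E x_j^t=\rho_j$. Knowing the history and $x^t$, the adversary chooses $y^t\in\{0,1\}^K$, with $y^t\ne x^t$ in at most $C$ rounds. The principal then tosses its coins for the round and observes $y^t_{a^t}$. The adversary may also alter the agents' realized incomes, but neither the mechanisms nor the regrets below depend on these.

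We write $\bar x_j^t$ and $\bar y_j^t$ for the averages of $x_j^\tau$ and $y_j^\tau$ over all rounds $\tau\le t$.

**Regret.** With $\operatorname{smax}$ denoting the second largest value, the benchmarks are $\max_j\rho_j\mu_j$ for welfare and $\operatorname{smax}_j\rho_j\mu_j$ for revenue:

$$
\mathrm{WelReg}(T)=\sum_{t=1}^T(\rho_1\mu_1-\rho_{a^t}\mu_{a^t}),\qquad
\mathrm{RevReg}(T)=\sum_{t=1}^T(\rho_2\mu_2-\rho_{a^t}p^t).
$$

Each round contributes at most 1 to either sum. Regret is evaluated under truthful bids.

**Definition 1 (Truthfulness).** *A mechanism is truthful if, for any fixed click vectors, coins and competing bids, each agent $j$ maximizes her utility by always bidding $\mu_j$.*

**Trivial cases.** Put $L=\log T$ (natural logarithm) and $u=T^{1/3}$. We assume throughout that

$$L\ge10\qquad\text{and}\qquad KL\le u. \tag{2}$$

Nothing is lost by this. If $KL>u$, then $KLT^{2/3}>T$. If $L<10$, then $u\le3L$, because the convex function $e^{L/3}-3L$ is negative at both ends of $[\log2,10]$. Hence $T\le9uL^2\le\min\{14\hat CL^2,128\hat CL\}$. In either case, (1) and the bounds of Theorems 3 and 4 are at least $T$ and hold for every mechanism.

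## 3. The multi-layering mechanism does not reset

This section proves (1) for MuLES itself.

**Description of the mechanism.** Given weights $w_j\ge0$ and bids $b_j$, the *weighted second-price auction* displays an agent $a$ maximizing $w_jb_j$, with ties broken in a fixed order. Its price is $p=\operatorname{smax}_j(w_jb_j)/w_a$, or $0$ if $w_a=0$. In both cases $w_ap=\operatorname{smax}_j(w_jb_j)$ and $p\le b_a$.

MuLES has $M=\lceil\log_2T^{2/3}\rceil$ layers. We use only that $1\le M\le L+1$. Call an agent–layer pair $(j,\ell)$ a *cell*. A cell holding $n$ samples with mean $\hat\rho$ has the confidence interval

$$[\hat\rho-r(n),\ \hat\rho+r(n)],\qquad r(n)=\sqrt{L/n}+7L/n.$$

The interval of an empty cell is the whole line. The weight $w_j^t$ is the smallest right endpoint among the intervals of agent $j$ after $t$ rounds.

> **Algorithm 1: MuLES** (Abernethy et al., 2020). In each round $t$:
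>
> 1. Draw at most one cell, choosing $(j,\ell)$ with probability $q_\ell=2^{-\ell}L/u$.
> 2. If $(j,\ell)$ is drawn, *explore*: display $j$ for free and add $y_j^t$ to that cell.
> 3. Otherwise *exploit*: run the auction with weights $w_j^{t-1}$. If some weight is infinite, display a fixed ad for free.
> 4. If two intervals of the same agent are disjoint, *reset* the lower layer.

It will not matter whether a reset erases one cell or the whole layer. The regret bounds also do not depend on our convention for infinite weights.

**Lemma 1.** *Algorithm 1 is truthful.*

*Proof.* Once the clicks and coins are fixed, so are the weights and the exploration rounds. In each auction, an agent $j$ with $w_j>0$ faces the price $\max_{k\ne j}w_kb_k/w_j$. She wins if she bids above it and loses if she bids below it, so bidding $\mu_j$ is optimal. In all other cases her bid has no effect. □

**Welfare guarantee.** The next lemma says that the weights track the corrupted averages. It involves neither $C$ nor the true click-through rates.

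**Lemma 2.** *Against any adversary, with probability at least $1-3/u$, no reset occurs and*

$$0\le w_j^t-\bar y_j^t\le\varepsilon_t:=\sqrt{8u/t}+126u/t\qquad\text{for all $j$ and all }162u\le t\le T.$$

*Proof sketch.* A cell samples about the same fraction of the rounds with $y_j^\tau=1$ as of those with $y_j^\tau=0$. Its interval therefore contains $\bar y_j^t$, whichever layer it belongs to. See Appendix A.1 for the full proof. □

**Theorem 3.** *For every corruption level $C$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{WelReg}(T)\le KT^{2/3}\log T+128\,\hat C\log T.$$

*In particular, its expected welfare regret is at most (1).*

The second claim follows from the first because $128L\le14L^2$ for $L\ge10$.

*Proof sketch.* The weights differ from the true rates by $\varepsilon_t$, a bias of at most $C/t$, and the noise in $\bar x_j^t$. We sum these errors over $t$. See Appendix A.2 for the full proof. □

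**Revenue guarantee.** The bound on the welfare lost in one auction also bounds the revenue lost in it (Appendix A.3).

**Theorem 4.** *For every corruption level $C$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{RevReg}(T)\le(K+1)T^{2/3}\log T+128\,\hat C\log T.$$

## 4. Simplification when the layers are dropped

If the mechanism is ours to choose, the layers and the confidence intervals can both go.

> **Algorithm 2: Click counting** (cf. Xu et al., 2023). Let $q=(KT)^{-1/3}$. In each round, draw at most one agent, choosing each with probability $q$. If $j$ is drawn, display her for free and add the observed click to a counter $N_j$, initially zero. Otherwise run the auction with weights $N_j$.

By (2) we have $Kq\le1$. The proof of Lemma 1 shows that Algorithm 2 is truthful.

**Theorem 5.** *Under (2), the expected welfare regret and the expected revenue regret of Algorithm 2 are both at most $7(KT)^{2/3}+2C\log T$.*

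This bound is also below (1). Its proof, in Appendix B, uses only second moments.

# Supplementary Material

## A. Proofs for Section 3

### A.1. Proof of Lemma 2

**Each cell samples fairly.** Fix a cell $(j,\ell)$ and write $q=q_\ell$. For $z\in\{0,1\}$, let $k_z$ count the rounds $\tau\le t$ with $y_j^\tau=z$. Let $n_z$ count those among them in which the cell is drawn, ignoring resets.

Given the past and $y^\tau$, the indicator $I$ that the cell is drawn in round $\tau$ is Bernoulli$(q)$. For an integer $i\ge1$ and $\lambda=\pm1/(i+1)$,

$$\log\mathbb E e^{\lambda(I-q)}\le q(e^\lambda-1-\lambda)\le\frac{q\lambda^2}{2(1-|\lambda|)}=\frac{|\lambda|q}{2i}.$$

Hence $\exp\big(\lambda(n_z-qk_z)-|\lambda|qk_z/(2i)\big)$ is a supermartingale in $t$ that starts at 1. By Lemma 6, the probability that it ever reaches $T$ is at most $1/T$.

Take a union bound over the $KM\le1.1u$ cells, both values of $z$, both signs of $\lambda$, and all $i\le u/2$. Except with probability $2KMu/T\le3/u$, every such choice satisfies

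$$|n_z-qk_z|\le(i+1)L+\frac{qk_z}{2i}\qquad\text{for all }t\le T. \tag{3}$$

The rest of the proof is deterministic.

**Every interval contains $\bar y_j^t$.** Fix $t\ge1$ and write $\bar y=\bar y_j^t$, $n=n_0+n_1$ and $s=\sqrt{qt/L}$. Choose $i=\lceil s/2\rceil$. This is at most $u/2$, since $s\le u/\sqrt2$ and $u\ge20$. For this choice,

$$B:=(i+1)L+\frac{qt}{4i}\le(s+2)L.$$

Adding the two cases of (3) gives $qt-n\le2B$. Thus $(s-1)^2\le n/L+5$, and so

$$s\le\sqrt{n/L}+4. \tag{4}$$

Since $k_1=t\bar y$ and $k_0=t(1-\bar y)$, we have the identity

$$n_1-n\bar y=(1-\bar y)(n_1-qk_1)-\bar y\,(n_0-qk_0).$$

Apply (3), then $\bar y(1-\bar y)\le1/4$, then (4):

$$|n_1-n\bar y|\le(i+1)L+\frac{qt\,\bar y(1-\bar y)}{i}\le B\le\sqrt{nL}+6L.$$

So either $n=0$ or $|n_1/n-\bar y|\le r(n)$. As long as no reset has occurred, all intervals of agent $j$ contain the point $\bar y_j^t$. Therefore there is no first reset.

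**The weights.** Every right endpoint is at least $\bar y_j^t$, so $w_j^t\ge\bar y_j^t$. For the upper bound, use layer 1, where $s=\sqrt{t/(2u)}$. If $t\ge162u$, then $s\ge9$ and $s-4\ge5s/9$. By (4),

$$w_j^t-\bar y_j^t\le2r(n)\le\frac2{s-4}+\frac{14}{(s-4)^2}=\frac2s+\frac8{s(s-4)}+\frac{14}{(s-4)^2}\le\frac2s+\frac{63}{s^2}=\varepsilon_t.\qquad\square$$

### A.2. Proof of Theorem 3

Let $\beta_t=\max_j|\bar y_j^t-\rho_j|$. We have $|\bar y_j^t-\bar x_j^t|\le C/t$ and $\operatorname{Var}\bar x_j^t\le1/(4t)$. Bounding the maximum by the Euclidean norm and using Jensen's inequality,

$$\mathbb E\beta_t\le\frac Ct+\sqrt{\frac K{4t}}. \tag{5}$$

Suppose that the event of Lemma 2 holds and that round $t+1$ is an exploitation round with winner $a$. If $t\ge162u$, then

$$\rho_1\mu_1-\beta_t\le w_1^t\mu_1\le w_a^t\mu_a\le\rho_a\mu_a+\beta_t+\varepsilon_t. \tag{6}$$

So the round loses at most $2\beta_t+\varepsilon_t$. The same bound holds for $1\le t<162u$, because there $\varepsilon_t\ge1$. By (5) and $K\le u/10$,

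$$\mathbb E[2\beta_t+\varepsilon_t]\le3.5\sqrt{u/t}+128\hat C/t.$$

Charge 1 for each of the first two rounds, and use

$$\sum_{2\le t<T}t^{-1/2}\le2\sqrt T-2,\qquad\sum_{2\le t<T}t^{-1}\le L. \tag{7}$$

Since $\sqrt{uT}=u^2$, exploitation on the event of Lemma 2 contributes at most $7u^2+128\hat CL$ to the expected regret. The failure of that event contributes at most $3T/u=3u^2$.

Finally, each agent is explored at most $T\sum_\ell q_\ell\le Lu^2$ times in expectation, and exploring agent 1 loses no welfare. As $L\ge10$,

$$\mathbb E\,\mathrm{WelReg}(T)\le(K-1)Lu^2+10u^2+128\hat CL\le KLu^2+128\hat CL.\qquad\square$$

### A.3. Proof of Theorem 4

The price satisfies $0\le p\le\mu_a\le1$. In place of (6) we therefore have

$$\rho_2\mu_2-\beta_t\le\operatorname{smax}_j(w_j^t\mu_j)=w_a^tp\le\rho_ap+\beta_t+\varepsilon_t. \tag{8}$$

The rest of Appendix A.2 is unchanged, except that exploring agent 1 now costs up to $Lu^2$ as well. □

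## B. Proof for Section 4

*Proof of Theorem 5.* Let $N_j^t$ be the counter after $t$ rounds, and let $I_j^\tau$ indicate that $j$ is drawn in round $\tau$. Rescaling all weights does not change the auction, so we may take them to be $w_j^t=N_j^t/(qt)$. Then

$$w_j^t-\bar y_j^t=\frac1{qt}\sum_{\tau\le t}(I_j^\tau-q)\,y_j^\tau.$$

The summands are martingale differences with second moment at most $q$. Hence $\eta_t=\max_j|w_j^t-\bar y_j^t|$ satisfies $\mathbb E\eta_t\le\sqrt{K/(qt)}$.

Every weight is within $\beta_t+\eta_t$ of $\rho_j$. As in (6) and (8), an auction in round $t+1$ loses at most $2(\beta_t+\eta_t)$ in welfare and in revenue. By (5), this has expectation at most $2C/t+3\sqrt{K/(qt)}$.

Charge 1 for each of the first two rounds and for each exploration round. By (7), either expected regret is at most

$$KqT+6\sqrt{KT/q}+2CL=7(KT)^{2/3}+2C\log T.\qquad\square$$

## C. Auxiliary lemma

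**Lemma 6 (Ville, 1939).** *If $(X_t)_{t\ge0}$ is a nonnegative supermartingale with $X_0=1$, then $\Pr\{\exists t:X_t\ge c\}\le1/c$ for every $c>0$.*
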